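# Steady-State Error of Exponentiated Gradient Algorithms with Dependent Inputs and Long Filters

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Hill and Williamson related the steady-state mean squared error (MSE) of a reparameterised LMS algorithm to its learning rate $\eta$ by $\xi\approx\xi_{min}(1+\eta\,\mathrm{Tr}(JR))$. Their argument is approximate and needs the Jacobian $J$ and the input correlation matrix $R$ to be diagonal. For the EG± algorithm with independent noise, we prove the relationship for every stationary ergodic input with a finite fourth moment and nonsingular $R$, and for every target in the closed $\ell_1$ ball of the algorithm. No mixing condition is used, and the exponent four cannot be lowered.**

**We then show that the relationship holds for very long filters. Let a $k$-tap delay line be fed by a linearly filtered sub-Gaussian signal with bounded spectrum, let the noise have a finite fourth moment, and put $\ell=\log(3k+1/\eta)$. When $\eta\ell^3$ is small, the error of the formula is $O((\eta\ell)^{3/2})$, with a constant independent of $k$, the target and the eigenvalue spread. For independent Gaussian input vectors with entries of equal variance and Gaussian noise, it is $O(\eta^2)$ uniformly in $k$. By contrast, EGU± with independent Gaussian inputs and noise diverges at every learning rate.**

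*Keywords*—**Exponentiated gradient, Mirror descent, Learning rate, Mean squared error, Independence assumption, Echo cancellation.**

## I. Introduction

A filter that adapts at a fixed learning rate pays for its speed with a residual error. Two algorithms can be compared fairly only when this error is known. For the exponentiated gradient algorithms of Kivinen and Warmuth [2], the case of most interest is a long filter with a sparse target and a coloured input, as in echo cancellation. This paper determines the residual error to first order in a setting that includes that case.

At trial $t$ the algorithm receives $x_t\in\mathbb R^k$ and predicts $y_t$ by $w_t^Tx_t$. Starting from any fixed $z_0$, it updates by

$$w_t=\psi(z_t),\qquad z_{t+1}=z_t+2\eta e_tx_t,\qquad e_t=y_t-w_t^Tx_t. \tag{1}$$

Throughout, $(x_t,y_t)_{t\in\mathbb Z}$ is stationary and ergodic with finite second moments, and $R=\mathrm E[x_tx_t^T]$ is nonsingular. The target is $u=R^{-1}\mathrm E[y_tx_t]$, the noise is $n_t=y_t-u^Tx_t$, and $\xi_{min}=\mathrm En_t^2$. We call the noise *independent* if it is i.i.d., has zero mean and is independent of the input.

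The MSE $\xi$ is any limit point of $T^{-1}\sum_{t<T}e_t^2$. Statements about $\xi$ hold with probability one, for all limit points at once.

Theorem 1 of Hill and Williamson [1] gives, for small $\eta$,

$$\xi\approx\xi_{min}+\eta\,\xi_{min}\mathrm{Tr}(J_*R), \tag{2}$$

where $J_*$ is the Jacobian of $\psi$ at the target. The derivation linearises the update and presumes that a steady state exists. It also requires $J_*$ and $R$ to be diagonal. The first requirement fails for EG± and the second fails for speech.

Martin *et al.* [3] later analysed the related natural gradient algorithms. For LMS itself, Butterweck [4] expanded the weight covariance without assuming independent input vectors. Rigorous steady-state expansions are available in stochastic approximation [5], [6], [7]. The most general that we know is that of Zhang and Xie [8], for contractive recursions driven by Markov data. Where such linearised theory applies, it yields (2) for non-diagonal symmetric $J_*$ too, so we do not claim the coefficient as new.

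That theory leaves three gaps for EG±.

- The mean update is not a contraction in any norm. When the target lies on the boundary of the weight set, there is no finite point about which to linearise.
- The data must be independent or mix quickly.
- The expansions are taken at fixed $k$, and for long filters the linearised model is itself invalid (Section IV). Regret bounds [2], [9] depend only logarithmically on $k$, but they give upper bounds alone.

Theorem 1 below closes the first two gaps. Theorem 2 addresses the third with two-sided bounds. Proposition 3 shows that (2) is false in the generality of [1], so restrictions of the kind we impose are needed.

## II. Algorithm Reparameterisation

Each algorithm in [1] has $\psi=\nabla\Phi$ for a convex potential:

$$\Phi_{GD}=\tfrac12|z|^2,\qquad \Phi_{EGU\pm}=2\sum_i\cosh z_i,\qquad \Phi_{EG\pm}=U\log\sum_i\cosh z_i .$$

Here $|\cdot|$ is the Euclidean norm and $U>0$. We consider convex $C^2$ potentials and write

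$$J(z)=\nabla^2\Phi(z),\qquad V(z)=\Phi(z)-u^Tz .$$

Call $u$ *regular* if $V$ is bounded below and there is a matrix $J_*$ with the following property: whenever $\psi(z_j)\to u$, the values $V(z_j)$ stay bounded and $J(z_j)\to J_*$. The $z_j$ need not converge, and $J_*$ may be singular. For gradient descent (GD) every target is regular, with $J_*=I$.

For EG±, put $S=\sum_j\cosh z_j$, $q_i=\cosh z_i/S$ and $\kappa=U/S$. Then $w_i=\kappa\sinh z_i$ and

$$J(z)=U\,\mathrm{diag}(q)-ww^T/U,\qquad Uq_i=\sqrt{w_i^2+\kappa^2}. \tag{3}$$

The equation $\sum_i\sqrt{w_i^2+\kappa^2}=U$ defines $\kappa\ge0$ as a continuous function of $w$ on the closed ball $\|w\|_1\le U$. Hence $J$ is a continuous function of $w$ on that ball.

Every $u$ in the ball is regular. First, $V\ge U(\|z\|_\infty-\log2)-u^Tz\ge-U\log 2$. Now let $w\to u$. If $\|u\|_1<U$, then $\kappa$ stays away from zero, so $z$ is bounded. If $\|u\|_1=U$, then for each $u_i\neq0$, eventually $z_i$ has the sign of $u_i$ and $Ue^{|z_i|}/S\ge|u_i|/2$. So $V=\sum_i|u_i|(\log S-|z_i|)$ is bounded.

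Our analysis uses an exact identity in place of a linearisation. Let

$$v_t=w_t-u,\qquad a_t=x_t^Tv_t,\qquad \Delta_t=2\eta e_tx_t,$$

so that $e_t=n_t-a_t$ and $\nabla V(z_t)=v_t$. Taylor's formula gives

$$\frac{V(z_{t+1})-V(z_t)}{2\eta}=n_ta_t-a_t^2+b_t,\qquad b_t=\eta e_t^2\,x_t^T\bar J_tx_t, \tag{4}$$

where $\bar J_t=2\int_0^1(1-s)J(z_t+s\Delta_t)\,ds$.

This identity underlies the bounds of [2]. It is the conservation law of Azizan and Hassibi [10], and its Euclidean form is the basis of the steady-state method of Yousef and Sayed [11]. To obtain an equality from it, one must control the long-run growth of $V$ and evaluate the average of $b_t$, in which weights and inputs are dependent.

## III. MSE / Learning Rate Relationships

Let $\mathcal F_t$ be generated by the data before trial $t$, and put $g_t=n_tx_t$. All results of this section are proved in the appendix.

*Theorem 1:* Let $\Phi$ be convex and $C^2$ with bounded Hessian, and let $u$ be regular. Suppose that one of the following holds.

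(i) $\psi$ is bounded, $\mathrm E|x_0|^4<\infty$, $\mathrm E|g_0|^2<\infty$, and $\sum_{j\ge0}\mathrm E[g_j\mid\mathcal F_0]$ converges in mean square.

(ii) The input is bounded, $\mathrm E[n_t\mid\mathcal F_t,x_t]=0$, and $\mathrm E[n_t^2\mid\mathcal F_t,x_t]$ is bounded.

Then there is a deterministic function $\varepsilon$, with $\varepsilon(\eta)\to0$ as $\eta\to0$, such that for each sufficiently small $\eta$,

$$|\xi-\xi_{min}-\eta\gamma|\le\eta\,\varepsilon(\eta),\qquad \gamma=\mathrm E[g_0^TJ_*g_0]-2\sum_{j\ge1}\mathrm E[g_j^TJ_*g_0]. \tag{5}$$

For independent noise, $\gamma=\xi_{min}\mathrm{Tr}(J_*R)$.

With independent noise, the conditions on $g_t$ in (i) are automatic. Thus (2) holds for EG± whenever $\|u\|_1\le U$ and $\mathrm E|x_0|^4<\infty$, however long the memory of the input. Case (ii) covers GD with bounded inputs.

In a delay line all entries of $x_t$ have the same power, which we scale to one. Equation (3) then gives

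$$\mathrm{Tr}(J_*R)=U-u^TRu/U, \tag{6}$$

in which $k$ does not appear. The next theorem shows that the remainder, too, is almost independent of $k$.

Call the input *$K$-linear* if $x_t=\sum_{j\in\mathbb Z}F_j\epsilon_{t-j}$ for deterministic matrices $F_j$, and the following hold.

- The entries of the vectors $\epsilon_t$ are i.i.d., with mean zero, variance one and $\mathrm E\exp(\epsilon^2/K^2)\le2$.
- Each row of $\sum_jF_je^{-\mathrm ij\omega}$ has norm at most $K$ for almost every $\omega$. That is, each coordinate of the input has power spectrum at most $K^2$.

This includes $x_t=(s_t,\dots,s_{t-k+1})^T$ for any zero-mean stationary Gaussian signal $s_t$ with bounded spectrum, with $K$ independent of $k$. No lower bound on the spectrum is required.

*Theorem 2:* Consider EG± with $\|u\|_1\le U$, and let $R$ have unit diagonal. Let the noise be independent, with variance $\sigma^2$ and $\mathrm En_t^4\le K^4$. Put

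$$\xi_1=\sigma^2+\eta\sigma^2\,(U-u^TRu/U),\qquad \ell=\log(3k+1/\eta).$$

There are constants $c,C>0$, depending only on $K$ and $U$, such that the following hold.

(a) If the input is $K$-linear and $\eta\ell^3\le c$, then $|\xi-\xi_1|\le C(\eta\ell)^{3/2}$.

(b) If the $x_t$ are independent zero-mean Gaussian vectors, the noise is Gaussian and $\eta\le c$, then $|\xi-\xi_1|\le C\eta^2$.

In (a), the remainder is $o(\eta)$ as long as $\log k=o(\eta^{-1/3})$. Part (b) covers the input and noise model of the experiments in [1], for all $k$. We do not know whether the dependence on $k$ in (a) can be removed.

The last result shows that Theorem 1 fails if the bound on the Hessian is dropped, or if the fourth moment in (i) is replaced by a lower one.

*Proposition 3:* Let the noise be independent and Gaussian, with positive variance.

(a) Let the $x_{t,i}$ be i.i.d. with zero mean, finite variance and a bounded density, for example Gaussian or uniform. Then for every target and every $\eta>0$, EGU± has $|e_t|\to\infty$ almost surely.

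(b) There is a scalar, white, stationary ergodic input, with finite moments of all orders below four, for which EG± with $U=1$ and $u=0$ has $\xi-\xi_{min}\ge c\,\eta\log(1/\eta)$ for all small $\eta$.

The divergence in (a) is triggered by a rare event, so it does not conflict with the finite simulations in [1]. Its mechanism is known from Euler schemes with superlinear drift [12].

## IV. Examples

*Correlated inputs.* In [1] the off-diagonal part of the EG± Jacobian is discarded. For diagonal $R$ this does not change $\mathrm{Tr}(J_*R)$, but otherwise it can be badly wrong. Take $U=1$, $u=(\frac12,\frac12)^T$ and two unit-power inputs with correlation $\varrho$. The true coefficient (6) is $(1-\varrho)/2$, while the diagonal approximation gives $1/2$. Their ratio is unbounded as $\varrho\to1$.

*Long filters.* Take $u=0$, so that $J_*=(U/k)I$. The linearised recursion assigns each $z_{t,i}$ a variance of about $\eta\sigma^2k/U$. Once $k\gg U/(\eta\sigma^2)$, this is far outside the range in which $\sinh$ is nearly linear. Theorem 2 shows that the MSE formula nevertheless remains correct for much longer filters.

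*Coloured noise.* Let the noise be a finite moving average of zero-mean i.i.d. variables, independent of the input, with autocorrelation $r_n$. For EG± with $\|u\|_1\le U$ and $\mathrm E|x_0|^4<\infty$, case (i) applies and

$$\gamma=r_n(0)\,\mathrm{Tr}(J_*R)-2\sum_{j\ge1}r_n(j)\,\mathrm E[x_j^TJ_*x_0].$$

### A. Algorithm Comparison

Consider a delay line with a bounded unit-power signal and independent noise. By Theorem 1, GD and EG± have the same first-order excess MSE when

$$\eta_{GD}\,k=\eta_{EG\pm}\,(U-u^TRu/U).$$

In echo cancellation $u^TRu$ is the power of the echo. This one measurable number is therefore enough to match the learning rates for a coloured signal.

## V. Conclusion

For EG± with independent noise and a target in its closed $\ell_1$ ball, the MSE formula of [1] needs neither diagonal matrices nor mixing: an ergodic input with a fourth moment suffices. For $K$-linear inputs of equal power, its error depends only logarithmically on the filter length. For EGU± the formula fails as a statement about infinite time averages. We have not treated maps $\psi$ that are not gradients, EG± targets with $\|u\|_1>U$, or the time needed to reach steady state.

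## Appendix

Write $\langle Y\rangle$ for the limit of $T^{-1}\sum_{t<T}Y_t$ along a fixed free ultrafilter. This operation is linear and positive, and each value of $\xi$ equals $\langle e^2\rangle$ for some ultrafilter. We use two standard almost sure facts, each countably many times. Their null sets do not depend on the ultrafilter.

**(E)** If $Y_t$ is an integrable stationary function of the data, then $\sum_{t=s}^{T-1}Y_t=(T-s)\mathrm EY_0+o(T)$, uniformly in $0\le s\le T$. In particular $Y_T=o(T)$.

**(M)** A square-integrable martingale with predictable variation $Q_T$ is $o(Q_T)+O(1)$. It is $o(T)$ if its increments have bounded second moments. So, inside $\langle\cdot\rangle$, an adapted sequence with bounded second moments may be replaced by its one-step conditional expectation.

### I. The Proof of Theorem 1

Here $c$ and $C$ depend only on $\Phi$ and the law of the data, and $\eta$ is small. Let $L=\sup_z\|J(z)\|$.

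**Step 1: the noise term.** In case (i) we use Gordin's decomposition [13]. Put $h_t=\sum_{j\ge0}\mathrm E[g_{t+j}\mid\mathcal F_t]$. Then $\tilde g_t=g_t+h_{t+1}-h_t$ is a stationary, square-integrable martingale difference, and

$$n_ta_t=\tilde g_t^Tv_t+(h_t^Tv_t-h_{t+1}^Tv_{t+1})+\chi_t,$$

where

$$\chi_t=h_{t+1}^T(w_{t+1}-w_t)=2\eta\,h_{t+1}^T\hat J_t\,e_tx_t,\qquad \hat J_t=\int_0^1J(z_t+s\Delta_t)\,ds .$$

Since $v_t$ is bounded, (E) and (M) give

$$\sum_{t<T}(n_ta_t-\chi_t)=o(T). \tag{7}$$

In case (ii) put $h_t=0$ and $\chi_t=0$. By (M), $\sum_{t<T}n_ta_t=o(\sum_{t<T}a_t^2)+O(1)$. Also $b_t\le C\eta(|g_t|^2+a_t^2)$, and $V$ is bounded below. Summing (4) therefore gives $\sum_{t<T}a_t^2=O(T)$, and (7) holds again.

Let $\Gamma_t=1+|g_t|^2+|h_{t+1}|^2+|x_t|^4$, which is stationary and integrable. Since $e_tx_t=g_t-a_tx_t$, in both cases

$$|e_tx_t|^2\le C(\Gamma_t+a_t^2),\qquad b_t+|\chi_t|\le C\eta(\Gamma_t+a_t^2). \tag{8}$$

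Sum (4) and use (7), (8) and (E). Uniformly in $0\le s\le T$,

$$\frac12\sum_{t=s}^{T-1}a_t^2+\frac{V(z_T)-V(z_s)}{2\eta}\le C\eta(T-s)+o(T). \tag{9}$$

Taking $s=0$ gives $\langle a^2\rangle\le C\eta$.

**Step 2: excitation.** For an integer $m\geq1$, let $\mathcal W_t$ be the event that

$$\frac1m\sum_{j<m}x_{t+j}x_{t+j}^T\succeq\frac R2\quad\text{and}\quad\frac1m\sum_{j<m}(|x_{t+j}|^2+|g_{t+j}|)\le2\,\mathrm E(|x_0|^2+|g_0|).$$

By ergodicity, $\pi_m=1-\mathrm P(\mathcal W_0)\to0$ as $m\to\infty$.

Let $A^2=\sum_{j<m}a_{t+j}^2$. On $\mathcal W_t$, the Cauchy–Schwarz inequality gives $|v_{t+j}-v_t|\le C\eta(m+\sqrt m\,A)$ for $j<m$. Hence

$$c\sqrt m\,|v_t|\le\Big(\sum_{j<m}(x_{t+j}^Tv_t)^2\Big)^{1/2}\le A+C\eta m(\sqrt m+A).$$

Let $0<\delta\le1$ and $\eta m\le c\delta$. Then $\mathcal W_t$ and $|v_t|\ge\delta$ together imply $A^2\ge cm\delta^2$. Each trial lies in at most $m$ windows, so

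$$\sum_{t=s}^{T-1}a_t^2\ge c\delta^2\,\#\{t\in[s,T-m]:\ \mathcal W_t\text{ holds and }|v_t|\ge\delta\}. \tag{10}$$

In particular,

$$\langle\mathbf 1\{|v|\ge\delta\}\rangle\le\pi_m+C\eta/\delta^2. \tag{11}$$

**Step 3: $V(z_T)=o(T)$.** We use a last-exit argument in the manner of Loynes [14]. By regularity, there is $\delta_0\in(0,1]$ such that $V$ is bounded on $\{|\psi-u|<\delta_0\}$. Fix $m$ with $\pi_m\le\frac12$. Let $s$ be the last $t\le T$ with $|v_t|<\delta_0$, or $s=0$ if there is none. Then $V(z_s)$ is bounded.

By (E), the count in (10) with $\delta=\delta_0$ is at least $(T-s)/2-o(T)$. So (9) gives

$$\frac{V(z_T)-V(z_s)}{2\eta}\le(C\eta-c\delta_0^2)(T-s)+o(T).$$

For small $\eta$ the first term on the right is nonpositive, which proves the claim.

Averaging (4) and using (7), we obtain $\langle na\rangle=\langle\chi\rangle$ and $\langle a^2\rangle=\langle b\rangle+\langle\chi\rangle$. Therefore

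$$\xi-\xi_{min}=\langle a^2\rangle-2\langle na\rangle=\langle b-\chi\rangle .$$

**Step 4: the coefficient.** Put

$$r_t=\big|(b_t-\chi_t)/\eta-g_t^TJ_*g_t+2h_{t+1}^TJ_*g_t\big| .$$

Since $g_0$ is $\mathcal F_1$-measurable, $\mathrm E[g_0^TJ_*g_0-2h_1^TJ_*g_0]=\gamma$. It remains to show that $\langle r\rangle$ is small.

Let $\omega(\delta)$ be the supremum of $\|J(z)-J_*\|$ over $|\psi(z)-u|\le(1+L)\delta$. By regularity, $\omega(\delta)\to0$ as $\delta\to0$.

Suppose that $|v_t|<\delta$ and $|\Delta_t|<\delta$. Then $\bar J_t$ and $\hat J_t$ are within $\omega(\delta)$ of $J_*$, and $|e_tx_t-g_t|\le\delta|x_t|^2$. So $r_t\le C(\omega(\delta)+\delta)\Gamma_t$.

At all other trials, $r_t\le C(\Gamma_t+a_t^2)$. By (11) and $\langle|\Delta|^2\rangle\le C\eta^2$, those trials have frequency at most $\pi_m+C\eta/\delta^2$. Thus for every $M$,

$$\langle r\rangle\le C\Big(\omega(\delta)+\delta+\eta+M(\pi_m+\eta/\delta^2)+\mathrm E[\Gamma_0\mathbf 1\{\Gamma_0>M\}]\Big).$$

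This bound is deterministic. Let $\eta\to0$, then $m\to\infty$, then $M\to\infty$ and $\delta\to0$. This proves (5). ∎

### II. The Proof of Theorem 2(a)

Now $C$ and the constants in $O(\cdot)$ depend only on $K$ and $U$. We take $c\le\frac12$, so that $\ell\ge1$ and $\eta\le\eta\ell\le\eta\ell^3\le\frac12$.

Let $\mathcal G_t$ be generated by the *whole* input sequence and the noise before trial $t$. We apply (M) with this filtration. The weights are bounded, the input has all moments and $\mathrm En^4<\infty$, so the required second moments are bounded.

Put $\alpha^2=\langle a^2\rangle$. Let $D\ge0$ be the limit of $V(z_T)/(2\eta T)$ along the ultrafilter. Since $\langle na\rangle=0$, identity (4) gives

$$\xi=\sigma^2+\alpha^2,\qquad \alpha^2+D=\langle b\rangle. \tag{12}$$

We evaluate $\langle b\rangle$ and then show that $D$ is negligible.

**Step 1: preliminary bounds.** Let $X_t=\|x_t\|_\infty$. The entries of $x_t$ are sub-Gaussian, so $\mathrm P(X_t>s)\le2ke^{-s^2/C}$. For $r\le8$ it follows that

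$$\mathrm EX^r\le C\ell^{r/2},\qquad \mathrm E[X^r\mathbf 1\{X>C\sqrt\ell\}]\le C\eta^4 .$$

As $|a_t|\le2UX_t$, splitting at $X=C\sqrt\ell$ gives

$$\langle|a|^rX^r\rangle\le C\ell^{r-1}\alpha^2+C\eta^4,\qquad r=2,3,4. \tag{13}$$

Let $p(z)$ be the probability vector on the $2k$ indices $\pm i$ with $p_{\pm i}\propto e^{\pm z_i}$. Then $w_i=U(p_i-p_{-i})$ and $q_i=p_i+p_{-i}$.

Put $\tilde x_{\pm i}=\pm x_i$, and let $\zeta$ be $\tilde x$ minus its mean under $p$. Along the line $s\mapsto z+sx$, the second and third derivatives of $\Phi$ are $U\mathrm E_p\zeta^2$ and $U\mathrm E_p\zeta^3$. Also $p_j'=p_j\zeta_j$ and $p_j''=p_j(\zeta_j^2-\mathrm E_p\zeta^2)$. With $X=\|x\|_\infty$, this gives

$$0\le x^TJx\le UX^2,\qquad |U\mathrm E_p\zeta^3|\le2UX^3,\qquad\|p'\|_1\le X,\qquad\|p''\|_1\le2X^2. \tag{14}$$

In particular $b_t\le\eta Ue_t^2X_t^2$. By (12) and (13), $\alpha^2\le C\eta\ell(1+\alpha^2)$. For small enough $c$ we conclude that

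$$\alpha^2\le C\eta\ell. \tag{15}$$

Let $p_t=p(z_t)$ and $d_t=\mathrm E[p_{t+1}-p_t\mid\mathcal G_t]$. The noise drops out of the first-order term, so (14) gives

$$\|d_t\|_1\le2\eta|a_t|X_t+4\eta^2(\sigma^2+a_t^2)X_t^2 .$$

Hence, by (13),

$$\rho:=\langle\|d\|_1^2\rangle^{1/2}\le C(\eta\sqrt\ell\,\alpha+\eta^2\ell). \tag{16}$$

**Step 2: smoothing the input.** We use a discounted perturbation of the kind employed in [15]. Put $\theta=\eta^{3/2}\ell^{1/2}$, so that $\theta\ell<1$. Define

$$N_t=\sum_{j\ge0}(1-\theta)^j(x_{t+j}x_{t+j}^T-R),\qquad\text{so that}\qquad x_tx_t^T-R=N_t-(1-\theta)N_{t+1}.$$

Every $N_t$ is $\mathcal G_0$-measurable. We claim that for deterministic $f\in\mathbb R^k$,

$$\mathrm E\|N_0f\|_\infty^2\le C\Big(\frac\ell\theta f^TRf+\ell^2\|f\|_1^2\Big),\qquad \mathrm E\max_i(N_0)_{ii}^2\le\frac{C\ell}\theta. \tag{17}$$

The Hanson–Wright inequality [16], in moment form, states the following. If $\epsilon$ has independent, centred entries with sub-Gaussian constant $K$, then for $r\ge2$,

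$$\|\epsilon^TB\epsilon-\mathrm E\,\epsilon^TB\epsilon\|_{L^r}\le C(\sqrt r\,\|B\|_F+r\|B\|).$$

Let $H_i$ be the linear map from the innovations to $(x_{j,i})_{j\ge0}$, and let $H_f=\sum_if_iH_i$. The spectral bound gives $\|H_i\|\le K$ and $\|H_f\|\le K\|f\|_1$. Each row of $H_f$ has squared norm $f^TRf$.

With $W=\mathrm{diag}((1-\theta)^j)$, the entry $(N_0f)_i$ is the centred quadratic form with matrix $B=H_i^TWH_f$. This matrix satisfies

$$\|B\|_F^2\le K^2f^TRf/\theta,\qquad \|B\|\le K^2\|f\|_1 .$$

Keeping only finitely many innovations does not increase these norms, so the inequality extends to the infinite form by Fatou's lemma. Take $r=2\ell$. A maximum over $k$ indices then costs a factor $k^{1/r}\le\sqrt e$. This proves the first bound in (17). Taking $f$ to be the $i$th unit vector for index $i$ proves the second.

**Step 3: the average of $b_t$.** Let $\phi_t\in\mathbb R^{2k}$ have entry $(N_t)_{ii}$ at both indices $\pm i$. Then

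$$\sum_iq_{t,i}(x_{t,i}^2-1)=(\phi_t^Tp_t-\phi_{t+1}^Tp_{t+1})+\phi_{t+1}^T(p_{t+1}-p_t+\theta p_t).$$

The first bracket telescopes. In the second term, (M) replaces $p_{t+1}-p_t$ by $d_t$. By (15) and (16), $\theta+\rho\le C\eta^{3/2}\ell$. So (17) yields

$$\Big|\Big\langle\sum_iq_i(x_i^2-1)\Big\rangle\Big|\le C(\theta+\rho)\sqrt{\ell/\theta}\le C\eta^{3/4}\ell^{5/4}.$$

Next, $w^Tx=u^Tx+a$ and $u^TRu\le U^2$. So $\langle(w^Tx)^2\rangle=u^TRu+O(\sqrt{\eta\ell})$. Equation (3) now gives

$$\langle x^TJ(z)x\rangle=U-u^TRu/U+O(\eta^{1/2}\ell^{3/2}).$$

By (14), $b_t$ differs from $\eta e_t^2x_t^TJ(z_t)x_t$ by at most $C\eta^2|e_t|^3X_t^3$. By (13), (15) and (M),

$$\langle|e|^3X^3\rangle\le C\ell^{3/2},\qquad\langle e^2x^TJx\rangle=\sigma^2\langle x^TJx\rangle+O(\eta\ell^2).$$

Combining these estimates,

$$\langle b\rangle=\eta\sigma^2(U-u^TRu/U)+O((\eta\ell)^{3/2}). \tag{18}$$

Since $(\eta\ell)^{3/2}\le\eta$, equations (12) and (18) improve (15) to $\alpha^2\le C\eta$. Then (16) gives $\rho\le C\theta$.

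**Step 4: the growth of $V$.** The argument of Appendix I is not uniform in $k$, so we proceed differently. Moreau envelopes have been used as Lyapunov functions in [17]. We take one in the metric $R^{-1}$ and let its parameter tend to infinity. For an integer $\lambda\geq1$, put

$$V_\lambda(z)=\min_{z'}\Big\{V(z')+\frac1{2\lambda}(z-z')^TR^{-1}(z-z')\Big\}.$$

Let $z'$ be the minimiser. By standard properties of the envelope,

$$\nabla V_\lambda(z)=R^{-1}(z-z')/\lambda=\nabla V(z'),$$

and this gradient is Lipschitz with constant $\|R^{-1}\|/\lambda$. Since $V$ is Lipschitz, $V-V_\lambda$ is bounded.

Put $f_t=\nabla V_\lambda(z_t)$. It is $\mathcal G_t$-measurable, and $\|f_t\|_1\le2U$. Monotonicity of $\nabla V$ gives $(v_t-f_t)^T(z_t-z_t')\ge0$, that is,

$$f_t^TRv_t\ge f_t^TRf_t. \tag{19}$$

Also $|f_{t+1}-f_t|\le\Lambda_t/\lambda$, where $\Lambda_t=2\eta\|R^{-1}\|(|n_t|+2UX_t)|x_t|$ is stationary and square integrable. In the rest of this step, $o(1)$ refers to $\lambda\to\infty$ with everything else fixed, and it may depend on $k$ and $R$.

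The growth rate $D$ is unchanged if $V$ is replaced by $V_\lambda$. Expand $V_\lambda(z_{t+1})-V_\lambda(z_t)$ to first order and apply (M) and (19). With $\beta^2=\langle f^TRf\rangle$,

$$D=-\langle f^Txx^Tv\rangle+o(1)\le-\beta^2+|\langle f^T(xx^T-R)v\rangle|+o(1). \tag{20}$$

Summation by parts gives

$$\begin{aligned}f_t^T(x_tx_t^T-R)v_t={}&(f_t^TN_tv_t-f_{t+1}^TN_{t+1}v_{t+1})+(f_{t+1}-f_t)^TN_{t+1}v_{t+1}\\&+f_t^TN_{t+1}(v_{t+1}-v_t+\theta v_t).\end{aligned}$$

The first term telescopes, and the second has average $o(1)$. In the third, use (M), $\|\mathrm E[v_{t+1}-v_t\mid\mathcal G_t]\|_1\le U\|d_t\|_1$ and $\rho\le C\theta$. The result is

$$|\langle f^T(xx^T-R)v\rangle|\le C\theta\,\langle\|N_{t+1}f_t\|_\infty^2\rangle^{1/2}+o(1). \tag{21}$$

Although $f_t$ depends on the input, it moves slowly enough for (17) to apply. To see this, define

$$Y_t(f)=\|N_{t+1}f\|_\infty^2-\mathrm E\|N_0f\|_\infty^2\qquad\text{on }\mathcal B=\{\|f\|_1\le2U\}.$$

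This function is Lipschitz in $f$, with a stationary, square-integrable Lipschitz constant. For fixed $m$, average over $m$ shifts and replace $f_{t+j}$ by $f_t$:

$$\langle Y_t(f_t)\rangle=\Big\langle\frac1m\sum_{j<m}Y_{t+j}(f_{t+j})\Big\rangle\le\mathrm E\sup_{f\in\mathcal B}\Big|\frac1m\sum_{j<m}Y_j(f)\Big|+o(1).$$

The expectation tends to zero as $m\to\infty$, by the mean ergodic theorem applied on finite nets of $\mathcal B$. Hence (17) gives

$$\langle\|N_{t+1}f_t\|_\infty^2\rangle\le C(\ell\beta^2/\theta+\ell^2)+o(1).$$

Substituting in (21) and (20),

$$D\le-\beta^2+C\sqrt{\theta\ell}\,\beta+C\theta\ell+o(1)\le C\theta\ell+o(1).$$

Letting $\lambda\to\infty$ gives $0\le D\le C(\eta\ell)^{3/2}$. Together with (12) and (18), this proves (a). ∎

### III. The Proof of Theorem 2(b)

We now use (M) with the filtration $\mathcal F_t$. Equation (12) still holds, and $\alpha^2=\langle v^TRv\rangle$.

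First we show that $z_T=o(T)$. By convexity, $z^T\nabla V(z)\ge V(z)-V(0)$, which is bounded below. The conditional mean increment of $z_t^TR^{-1}z_t$ is $-4\eta z_t^Tv_t$ plus a bounded term. So $\mathrm E|z_T|^2$ grows at most linearly in $T$.

Chebyshev's inequality and the Borel–Cantelli lemma give $z_T=o(T)$ along the squares. Fact (E), applied to the bound $|\Delta_t|\le2\eta(|n_t|+2UX_t)|x_t|$, extends this to all $T$.

Consequently $D=0$ and $R\langle v\rangle=-\langle ex\rangle=0$. It follows that

$$\langle w^TRw\rangle=u^TRu+\alpha^2. \tag{22}$$

Now condition on $\mathcal F_t$ and put $s=2\eta e_t$. In the notation of (14),

$$2\eta b_t=U\log(1+Y),\qquad Y=\mathrm E_p[e^{s\zeta}-1-s\zeta]\ge0 .$$

Taylor's formula and Jensen's inequality give

$$\big|\log(1+Y)-\tfrac12s^2\mathrm E_p\zeta^2\big|\le\mathrm E_p\big[(|s\zeta|^3+|s\zeta|^4)e^{2|s\zeta|}\big].$$

Each $\zeta_j$ is a centred Gaussian of variance at most $4$, and $e_t$ is a centred Gaussian of variance at most $K^2+4U^2$. For $\eta\le c$, the right side therefore has conditional mean at most $C\eta^3$, whatever the value of $k$.

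By (3), the conditional mean of $x^TJx$ is $U-w^TRw/U$. That of $a^2x^TJx$ is at most

$$U\sum_iq_i\,\mathrm E[a^2x_i^2\mid\mathcal F_t]\le3Uv^TRv .$$

Using (12) and (22), we obtain

$$\alpha^2=\langle b\rangle=\eta\sigma^2(U-u^TRu/U)+O(\eta\alpha^2+\eta^2).$$

For small $c$ this gives $\alpha^2\le C\eta$, and (b) follows. ∎

### IV. The Proof of Proposition 3

(a) Let $M=\|z_t\|_\infty$ be large. Then some $|v_{t,i}|$ is at least $e^M/2$. The inputs have bounded densities, so with conditional probability at least $1-Ce^{-M/3}$,

$$|e_t|\ge e^{2M/3}\quad\text{and}\quad|x_{t,1}|\ge e^{-M/3}.$$

On this event, $\|z_{t+1}\|_\infty\ge2\eta e^{M/3}-M\ge2M$, provided that $M\ge M_0$ for a large $M_0$ depending on $\eta$.

Enlarge $M_0$ so that $\sum_{j\ge0}Ce^{-2^jM_0/3}\le\frac12$. From any state with $M\ge M_0$, the displayed event then occurs at every later trial with probability at least $\frac12$. In that case $|e_t|\to\infty$.

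From any other state, the Gaussian noise produces $M\ge M_0$ in one step with probability bounded below. Thus $\mathrm P(|e_s|\to\infty\mid\mathcal F_t)$ is bounded below by a positive constant. Lévy's zero–one law completes the proof.

(b) Concatenate i.i.d. blocks, and take the stationary version of the resulting process, which is ergodic. A block has type $j\ge1$ with probability proportional to $j16^{-j}$. It has length $j+2$, and within it $x_t=\pm2^j$ with independent fair signs. The input is white, and

$$\mathrm E|x|^r\propto\sum_jj(j+2)2^{(r-4)j}<\infty\qquad\text{for }r<4 .$$

Let $j$ be the least integer with $\eta4^j\ge4$, and condition on the input. Here $\psi=\tanh$, so within a block of type $j$,

$$z_{t+1}=z_t-2\eta4^j\tanh z_t+2\eta x_tn_t .$$

On $[-1,1]$ this map has derivative at most $1-8\,\mathrm{sech}^2(1)<-2$.

Suppose the block starts at $t_0$, and fix all the noise except $n_{t_0}$. The values of $z_{t_0+1}$ for which $z_{t_0+1},\dots,z_{t_0+j+1}$ all lie in $[-1,1]$ form a set of diameter at most $2^{1-j}$. But $z_{t_0+1}$ is Gaussian with standard deviation at least $8\sigma2^{-j}$. So, given the past, the iterates leave $[-1,1]$ during the block with probability at least a constant $c>0$ that depends only on $\sigma$.

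When they do, some trial of the block has $a_t^2\ge4^j\tanh^2(1)$. Blocks of type $j$ occur at a rate of at least $cj16^{-j}$. By (M),

$$\xi-\xi_{min}=\langle a^2\rangle\ge c\,j4^{-j}\ge c\,\eta\log(1/\eta).\qquad∎$$
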